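# Mean Principal Subspaces of Wishart Matrices with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine the expected projector onto the $k$ leading eigenvectors of a real Wishart matrix, up to an error bounded in trace norm by a universal constant. No condition is placed on the covariance matrix, the dimension, the sample size or the rank $k$. The approximating matrix is given by the full matrix Marchenko–Pastur law. The error amounts to a bounded number of principal components, even when the $k$-th eigenvalue fluctuates over an unbounded number of spacings.

The same precision holds for the full matrix expectation of every function of bounded variation. For spectral thresholds we also obtain a two-sided estimate in the Loewner order. As a consequence, we get non-asymptotic formulae for the risk of principal component analysis that require no spectral gap.

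---

# 1 Introduction

Consider independent centred Gaussian vectors $X_1,\dots,X_N$ in $\mathbb R^r$ with a positive definite covariance matrix $P$, and the Wishart matrix

$$P_N=\frac1N\sum_{1\le q\le N}X_qX_q^\top=\sum_{1\le l\le r}\lambda_l\,u_lu_l^\top,\qquad \lambda_1\ge\dots\ge\lambda_r .$$

Principal component analysis retains either a prescribed number of eigenvectors, or those whose eigenvalues exceed a threshold. The corresponding projectors are

$$\widehat\Pi_k=\sum_{l\le k}u_lu_l^\top\qquad\text{and}\qquad\widehat\Pi(x)=1_{(x,\infty)}(P_N).$$

The matrix $\mathbb E\widehat\Pi_k$ determines the mean reconstruction error on new data and the mean squared Frobenius distance to any target projector. It also tells how much of each population direction is retained.

Bishop, Del Moral and Niclas [3] argued for studying such full matrix expectations, for non-isotropic $P$ and at finite sample size. They expanded $\mathbb EP_N^n$ and identified the leading terms as a matrix version of the Marchenko–Pastur law. These expansions concern a fixed power, and do not reach the discontinuous functions above.

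Two other approaches are available. Perturbation theory gives dimension-free estimates for projectors associated with separated eigenvalues [13], and upper bounds on the reconstruction error [18]. Random matrix theory gives the limiting overlaps between sample and population eigenvectors [1, 15]. Quantitative versions follow from local laws [12, 14], which have recently been extended to data with dependent coordinates [8, 16].

The closest result to ours is that of Xi, Yang and Yin [22]. They approximate $\mathbb E\widehat\Pi(x)$ within $N^{-1+\varepsilon}$ in operator norm, hence within $N^\varepsilon$ in trace norm. Their data need not be Gaussian. They require that $P$ be bounded, that $r/N$ stay away from $0$, $1$ and $\infty$, and that every edge and bulk component of the limiting law be regular. Dimension-free equivalents for resolvent traces, and for the risk of ridge regression and other spectral filters, are developed in [7, 6]. A bounded error for the expected eigenvalue count is classical for the isotropic complex ensemble [9].

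In this article the error is bounded for the whole matrix, for every $P$, and at a prescribed rank.

## 1.1 Organisation

Section 1.2 introduces the matrix Marchenko–Pastur law and Section 1.3 states the results. Section 2 collects analytic and Gaussian tools. Section 3 gives auxiliary trace-type estimates. Section 4 treats the diagonal entries of the resolvent, including their behaviour near a given eigenvalue. The main proofs are in Section 5, and the technical lemmas are proved in the Appendix.

## 1.2 Description of the models

By orthogonal equivariance we take $P=\mathrm{diag}(p_1,\dots,p_r)$, and we set $c_j=p_j/N$. The $j$-th row of $[X_1,\dots,X_N]$ is $\sqrt{p_j}\,y_j^\top$, where the $y_j$ are independent standard Gaussian vectors in $\mathbb R^N$. The matrix

$$W=\sum_{1\le j\le r}c_j\,y_jy_j^\top$$

has the same positive eigenvalues as $P_N$. Almost surely there are $r\wedge N$ of them, they are simple, and they avoid any given point. Changing the signs of the $y_j$ shows that $\mathbb E\widehat\Pi_k$ and $\mathbb E\widehat\Pi(x)$ are diagonal.

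For $z$ in the upper half-plane $\mathbb C_+$, the equation

$$z=-\frac Ng+\sum_{j}\frac{c_j}{1+c_jg}\tag{1.1}$$

has a unique solution $g=g(z)\in\mathbb C_+$. It is the Stieltjes transform $\int(t-z)^{-1}\nu(dt)$ of a measure $\nu$ of mass $N$ on $[0,\infty)$, with $\nu(\{0\})=(N-r)_+$. The function $g$ extends continuously to $(0,\infty)$, where $\nu$ has density $\Im g/\pi$; see [17, 20, 21]. We set

$$\omega=-\frac Ng,\qquad\chi_j=\frac1{1+c_jg}=\frac{\omega}{\omega-p_j},\qquad\Theta_j(z)=\frac{c_j|\chi_j|^2}{|z|},\qquad\Theta=\mathrm{diag}(\Theta_j).$$

Since $\Im(zg)\ge0$, the function $-\chi_j/z$ is the Stieltjes transform of a probability measure $\mu_j$ on $[0,\infty)$. Then $1-\chi_j$ is the transform of $t\,\mu_j(dt)$. Equation (1.1) reads $\sum_j(1-\chi_j)=N+zg$, so $\sum_j\mu_j=\nu$ on $(0,\infty)$. Stieltjes inversion gives $\mu_j(dt)=\Theta_j(t)\nu(dt)$ there.

The *matrix Marchenko–Pastur law* is $\mathcal M=\mathrm{diag}(\mu_j)$. Its moments are the leading non-crossing terms of [3, Section 3.3], and $\Theta(t)$ is the overlap formula of [15]. We put

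$$\kappa(x)=\nu((x,\infty)),\qquad\Pi(x)=\mathcal M((x,\infty))=\int_{(x,\infty)}\Theta(t)\,\nu(dt).$$

For $k\le r\wedge N$, choose $\gamma_k\ge0$ with $\kappa(\gamma_k)=k$ and set $\Pi_k=\Pi(\gamma_k)$. This matrix does not depend on the choice. It satisfies $0\le\Pi_k\le I$ and $\mathrm{Tr}\,\Pi_k=k$.

## 1.3 Statement of the main results

We write $\|\cdot\|_{\rm tr}$ for the trace norm. The letter $C$ denotes a universal constant.

**Theorem 1.1.** For all $r,N\ge1$, all $P>0$ and all $1\le k\le r\wedge N$,

$$\big\|\,\mathbb E\widehat\Pi_k-\Pi_k\,\big\|_{\rm tr}\le C .$$

For $x>0$ and $N\ge2$, let $\eta_*=\eta_*(x)$ be the unique solution of $\eta\,\Im g(x+i\eta)=1$. This is the scale of one eigenvalue spacing at $x$.

**Theorem 1.2.** For all $r,N,P$ and every left-continuous function $f$ on $[0,\infty)$ with total variation $\mathrm{Var}(f)$,

$$\Big\|\,\mathbb Ef(P_N)-\int f\,d\mathcal M\,\Big\|_{\rm tr}\le C\,\mathrm{Var}(f).\tag{1.2}$$

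Moreover, if $x>0$ and $\kappa(x)\le N-28$, then

$$-C\,\Theta_*\le\mathbb E\widehat\Pi(x)-\Pi(x)\le C\,\Theta_*\qquad\text{with}\quad\Theta_*:=\Theta(x+i\eta_*)+\Theta(-x),\tag{1.3}$$

and $\mathrm{Tr}\,\Theta_*\le14$.

For instance, (1.2) approximates the Laplace matrix transform $\mathbb Ee^{-tP_N}$ uniformly in $t\ge0$. It also approximates the mean projector onto the span of the sample.

**Corollary 1.3.** For every orthogonal projector $Q$ of rank $k$,

$$\Big|\,\mathbb E\|\widehat\Pi_k-Q\|_F^2-2\,\mathrm{Tr}\big((I-Q)\Pi_k\big)\Big|\le C .$$

The variance of a new observation captured by the principal subspace satisfies

$$\Big|\,\mathbb E\,\mathrm{Tr}(P\widehat\Pi_k)-\int_{(\gamma_k,\infty)}\frac{|\omega(t)|^2}{t}\,\nu(dt)\Big|\le C\,\|P\|_{\rm op}.$$

If $x>0$ and $\kappa(x)\le\min(N/2,N-28)$, then, however large $\|P\|_{\rm op}$ may be,

$$\Big|\,\mathbb E\,\mathrm{Tr}(P\widehat\Pi(x))-\int_{(x,\infty)}\frac{|\omega(t)|^2}{t}\,\nu(dt)\Big|\le C\,x .$$

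The constant in (1.2) cannot be replaced by a quantity tending to zero. Take $P=I$ and $r=N$. Then $\mathbb EP_N^2=(2+1/N)I$, whereas $\mathcal M$ lives on $[0,4]$ and has second moment $2I$. The eigenvalues above $5$ make an exponentially small contribution. So for $f(t)=\min(t,5)^2$ the left side of (1.2) tends to $1$.

Two losses separate these theorems from what a local law gives directly. Integrating a resolvent error of order $1/\Im z$ produces a logarithm. Replacing a threshold by a rank costs the fluctuation of the eigenvalue count, which is of order $\sqrt{\log N}$ already in the bulk of the GUE [10]. We avoid the first loss by an integration by parts that uses the geometry of (1.1). We avoid the second by revealing the vectors $y_j$ in stages, which locates the $k$-th eigenvalue on finer and finer scales.

The auxiliary estimates of Section 3 follow a deterministic path of spectral parameters along rank-one updates. This idea is used in [7, 6], and is a discrete form of the method of characteristics, see [11]. Moment bounds without logarithmic loss were obtained for other ensembles in [5, 4]. Our results are limited to Gaussian data, and we have not tried to compute $C$.

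# 2 Some preliminary results

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions. The symbol $\lesssim_s$ allows the constant to depend on $s$. The norm of $L^s(\mathbb P)$ is $\|\cdot\|_s$. Throughout, $\eta=\Im z$.

## 2.1 Stieltjes transforms

Let $f$ be the Stieltjes transform of a finite positive measure $\varrho$. Then $\eta|f'|\le\Im f$ and $\eta^2|f''|\le2\Im f$. On vertical lines, $\eta\Im f$ increases to the mass of $\varrho$ and $\eta^{-1}\Im f$ decreases. If $z,w\in\mathbb C_+$ and $|z-w|\le2\Im w$, then $\eta|t-w|\le5\,\Im w\,|t-z|$ for real $t$. Hence

$$\eta\,\Im f(z)\le25\,\Im w\,\Im f(w),\qquad\eta\,|f(z)-f(w)|\le10\,\Im w\,\Im f(w).\tag{2.1}$$

The inequality $0\le\phi-\sin\phi\cos\phi\le\pi\sin^2\phi$ on $[0,\pi/2]$, integrated against $\varrho$, gives for $z=x+i\eta$

$$\Big|\int_0^\eta\Re f(x+iu)\,du-\eta\,\Re f(z)\Big|\le\pi\eta\,\Im f(z),\tag{2.2}$$

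$$\Big|\pi\varrho((-\infty,x])+\int\arg(t-z)\,\varrho(dt)+\eta\,\Re f(z)\Big|\le\pi\eta\,\Im f(z).\tag{2.3}$$

If $a<b$ are not atoms, then

$$\pi\varrho((a,b])=\Im\int_a^bf(z)\,dz\tag{2.4}$$

along any path in $\mathbb C_+$ that meets the real axis vertically.

For a random analytic function $f$ we use Cauchy's formula together with Minkowski's inequality. In particular,

$$\rho\,\|f'(z)\|_s\le2\sup_{|w-z|=\rho}\|\Im f(w)\|_s .\tag{2.5}$$

## 2.2 Gaussian quadratic forms and martingales

Let $y$ be standard Gaussian and $S$ complex symmetric. The centred variable $\zeta=y^\top Sy-\mathrm{Tr}\,S$ satisfies

$$\mathbb E\zeta^2=2\,\mathrm{Tr}\,S^2,\qquad\|\zeta\|_s\lesssim\sqrt s\,\|S\|_F+s\|S\|_{\rm op}\qquad(s\ge2).\tag{2.6}$$

For martingale differences $d_q$ and $s\ge2$, we have $\|\sum d_q\|_s^2\lesssim s\sum\|d_q\|_s^2$; see [19]. If each $S_q$ is a function of $y_1,\dots,y_{q-1}$, then

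$$\Big\|\sum_q(y_q^\top S_qy_q-\mathrm{Tr}\,S_q)\Big\|_s\lesssim s\,\Big\|\sum_q\|S_q\|_F^2\Big\|_s^{1/2}.\tag{2.7}$$

Finally, if $0\le S\le I$ and $\mathrm{Tr}\,S\ge7$, then

$$\mathbb E(y^\top Sy)^{-2}\lesssim(\mathrm{Tr}\,S)^{-2}.\tag{2.8}$$

The last two estimates are checked in Appendix A.1.

## 2.3 Geometry of the Marchenko–Pastur equation

We set

$$n=\eta\,\Im g,\qquad\ell=\frac{\Im g}{|g'|}=\frac{\Im\omega}{|\omega'|},\qquad h_j=\frac{c_j}{1+c_jg},\qquad\tau_j=(|h_j|\,\Im g)^2 .$$

The number $n$ counts the eigenvalues seen at scale $\eta$, and $\ell$ is the scale on which $g$ varies. From $\Im h_j=-|h_j|^2\Im g$ and $\chi_j'=-\chi_jh_jg'$ we get

$$\tau_j\le1,\qquad|\Im\chi_j|=\sqrt{\tau_j}\,|\chi_j|,\qquad|\chi_j'/\chi_j|=\sqrt{\tau_j}/\ell .\tag{2.9}$$

The next lemma replaces the usual regularity assumptions. It is proved in Appendix A.2, starting from a description of $\omega$ like that of Biane [2].

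**Lemma 2.1.**

(i) We have $|\omega''/\omega'|\le4/\ell$, and $\ell$ is $5$-Lipschitz on $\mathbb C_+$.

(ii) If $0<a\le x$ and $n(x+ia)\ge1/4$, then along $z=x+i\eta$,

$$\sup_{a\le\eta\le x}\Theta_j+\int_a^x\Theta_j\sqrt{\tau_j}\,\Big(\frac1\ell+\frac1{\eta\sqrt n}\Big)d\eta\lesssim\Theta_j(x+ia)+\Theta_j(-x).$$

Moreover $|\omega(x+ia)|\lesssim|\omega(-x)|$.

(iii) If $x>0$ and $\nu([0,x])>0$, then $\mathrm{Tr}\,\Theta(z)\le7$ for $|z|\ge x$ in $\mathbb C_+\cup(-\infty,0)$.

# 3 Trace-type estimates

We shall condition on some of the vectors $y_j$. For this reason we allow here a deterministic real symmetric initial matrix $A$, and set

$$W_q=A+\sum_{j\le q}c_jy_jy_j^\top,\qquad G_q(z)=(W_q-z)^{-1},\qquad\hat g_q=\mathrm{Tr}\,G_q .$$

By [17, 20], for $z\in\mathbb C_+$ the system

$$g=\hat g_0(\omega),\qquad\omega=z-\sum_{j\le q}\frac{c_j}{1+c_jg}\tag{3.1}$$

has a unique solution $g_q(z)\in\mathbb C_+$. It is the Stieltjes transform of a measure of mass $N$. We omit the index when $q=r$, and keep the notation $\nu,\kappa,n,h_j,\tau_j$. The case $A=0$ is (1.1).

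Let $\hat\kappa(x)$ be the number of eigenvalues of $W$ above $x$. With principal logarithms, put

$$\Delta=\hat g-g,\qquad\Lambda=\mathrm{Tr}\log(W-z)-\mathsf L,\qquad\mathsf L=\mathrm{Tr}\log(A-\omega)+\sum_j\big[\log(1+c_jg)-gh_j\big].$$

Differentiation gives $\mathsf L'=-g$ and $\Lambda'=-\Delta$. Comparing limits at $i\infty$, we get $\Im\mathsf L=\int\arg(t-z)\nu(dt)$. Thus (2.3) yields

$$|\pi(\hat\kappa-\kappa)(x)-\Im\Lambda(z)|\lesssim\eta|\Delta(z)|+n(z),\qquad z=x+i\eta.\tag{3.2}$$

**Proposition 3.1.** For every such model, every $z\in\mathbb C_+$ and every $s\ge4$, we have $\Re\,\omega'>0$ and

$$\eta\|\Delta\|_s\lesssim s,\qquad\big|\mathbb E\,\Im\Lambda+\tfrac12\arg\omega'\big|\lesssim(1+n)^{-1/2}.\tag{3.3}$$

If $n\ge1$, then

$$\|\Im\Lambda\|_s^2\lesssim_s1+\log\frac{\Im\omega}{\eta|\omega'|}.\tag{3.4}$$

The proof is in Section 5.1. By (3.2) at a point with $n\le1$, the proposition implies $|\mathbb E\hat\kappa(x)-\kappa(x)|\lesssim1$ when $A=0$ and $x>0$.

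# 4 Diagonal entries of the resolvent

## 4.1 Removing one coordinate

We return to $A=0$, fix $j$, and drop this index from $c,y,h,\tau,\chi$. Let $W_\circ=W-cyy^\top$ and $G_\circ=(W_\circ-z)^{-1}$. Define

$$\hat g_\circ=\mathrm{Tr}\,G_\circ,\qquad\Delta_\circ=\hat g_\circ-g,\qquad\Lambda_\circ=\mathrm{Tr}\log(W_\circ-z)-\mathsf L .$$

Let $\hat\mu_j=\sum_lu_l(j)^2\delta_{\lambda_l}$. By the Schur complement formula, its Stieltjes transform is $-\hat\chi/z$, where

$$\hat\chi=\frac1{1+c\,y^\top G_\circ y}=\frac\chi{1+\xi},\qquad\xi=h\,(y^\top G_\circ y-g).$$

Write $\mathbb E_y$ for integration over $y$. Then

$$\hat\chi-\chi=-\chi\xi+\hat\chi\xi^2,\qquad\mathbb E_y\xi=h\Delta_\circ,\qquad\mathbb E_y\xi^2=h^2(2\hat g_\circ'+\Delta_\circ^2).\tag{4.1}$$

We have $|\hat g_\circ-\hat g|\le1/\eta$ and $\|G_\circ\|_F^2=\Im\hat g_\circ/\eta$. So (3.3) and (2.6) give

$$\|\Delta_\circ\|_s+\eta\|\Delta_\circ'\|_s\lesssim_s1/\eta,\qquad\|\xi\|_s\lesssim_s\sqrt{\tau/n}\quad\text{if }n\ge1/4.\tag{4.2}$$

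Also $\Im\Lambda_\circ=\Im\Lambda+\arg\chi-\arg(1+\xi)$, and $|\arg(1+\xi)|\lesssim1\wedge|\xi|$. Therefore

$$\mathbb E\,\Im\Lambda_\circ=-\tfrac12\arg\omega'+\arg\chi+O((1+n)^{-1/2}).$$

We apply (2.5) to the error term and use lemma 2.1(i) and (2.9). This gives

$$|\mathbb E\,\Im\Lambda_\circ|\lesssim1,\qquad|\mathbb E\Delta_\circ|\lesssim\frac1\ell+\frac1{\eta\sqrt n}.\tag{4.3}$$

The following inequality holds for each realisation. It will be applied at both fixed and random abscissae. Put $\epsilon=|h|/\eta=\sqrt\tau/n$, and for $z=t+i\eta$ let

$$I(t,b)=\int_0^b\Re\,\frac{\hat\chi-\chi}{z}\,d\eta .$$

**Lemma 4.1.** Suppose that $0<a\le b\le t$, that $n(t+ia)\ge1/2$, and that $t$ is not an eigenvalue of $W$. Then

$$\begin{aligned}\Big|I(t,b)-\int_a^b\Re\,\frac{\chi(\xi^2-\xi)}z\,d\eta\Big|\lesssim{}&\Big[\frac{\Theta_j}\epsilon(|\xi|+\sqrt\tau)\Big]_{\eta=a}+\frac bt\Big[|\hat\chi||\xi|^2\Big]_{\eta=b}\\&+\int_{a/2}^b\Theta_j\Big(\frac{|\xi|^3}\epsilon+\frac{|\xi|^6}{\epsilon^2}\Big)\frac{d\eta}\eta .\end{aligned}$$

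**Lemma 4.2.** Suppose that $x>0$ and $\nu([0,x])\ge28$. On the arc $\Gamma=\{\sqrt2\,xe^{i\theta}:\pi/4\le\theta\le\pi\}$,

$$|\chi|\,|\mathbb E\xi|+\mathbb E\big(|\hat\chi||\xi|^2\big)\lesssim\Theta_j(-x).$$

These lemmas are proved in Appendices A.3 and A.4.

## 4.2 The resolvent near the $k$-th eigenvalue

Let $1\le k<r\wedge N$ and $x=\gamma_k$. We rescale $P$ so that $\eta_*(x)=1$, and set

$$g_*=g(x+i),\qquad D=\ell(x+i)\ge1,\qquad H=D^{1/6}.$$

Thus $\Im g_*=1$. By (3.2) and (3.4),

$$\|\hat\kappa(x)-k\|_s\lesssim_s(1+\log D)^{1/2}.\tag{4.4}$$

In the rest of this subsection, $D$ exceeds a large universal constant $D_0$. By lemma 2.1(i) and $|\nabla\log\Im g|=1/\ell$, every $z\in\mathbb C_+$ with $|z-x|\le D/20$ satisfies

$$\ell(z)\asymp D,\qquad\tfrac12\le\Im g(z)\le2,\qquad|g(z)-g_*|\lesssim(1+|z-x|)/D .\tag{4.5}$$

In particular $x\ge D/20$, because $\nu$ does not charge the negative axis. For $|z-x|\le2H$, the functions $\chi$, $h$ and $1/z$ equal their values at $x+i$ up to a factor $1+O(H/D)$.

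Let $\lambda$ be the $k$-th largest eigenvalue of $W_\circ$. Consider the events

$$\begin{aligned}\Omega&=\{|\lambda_k-x|\vee|\lambda_{k+1}-x|\le\sqrt H,\ \ |\hat g(x+iH)-g_*|\le1/4\},\\ \Omega_\circ&=\{|\lambda-x|\le\sqrt H,\ \ |\hat g_\circ(x+iH)-g_*|\le1/2\}.\end{aligned}$$

The first does not depend on $j$, the second is independent of $y$, and $\Omega\subset\Omega_\circ$ by interlacing. We apply (3.2) and (3.4) at $x\pm\sqrt H+2i$, and (3.3) at $x+iH$. Markov's inequality gives, for every $s$,

$$\mathbb P(\Omega^c)\lesssim_sH^{-s}.\tag{4.6}$$

**Proposition 4.3.** Let $t=x$ or $t=\lambda$. For $z=t+i\eta$ with $1/2\le\eta\le H$,

$$\big\|1_{\Omega_\circ}\big(|\Delta_\circ(z)|+\eta|\hat g_\circ'(z)|\big)\big\|_s\lesssim_s\eta^{-1},\qquad\big|\mathbb E\big[1_{\Omega_\circ}\Delta_\circ(z)\big]\big|\lesssim\eta^{-3/2}.$$

Thus nothing is lost at the random point $\lambda$. The proof is in Section 5.3.

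# 5 Proof of the main results

## 5.1 Proof of proposition 3.1

Fix $z$ and evaluate $g,\omega,h_j,\tau_j$ at $z$. Set

$$z_q=\omega+\sum_{j\le q}h_j,\qquad\eta_q=\Im z_q,\qquad n_q=\eta_q\Im g,\qquad\epsilon_q=|h_q|/\eta_q=\sqrt{\tau_q}/n_q .$$

Then $z_r=z$ and $n_{q-1}-n_q=\tau_q\le1$. Uniqueness in (3.1) gives $g_q(z_q)=g$. For $n\ge1$, comparison with integrals yields

$$\sum_q\frac{\tau_q}{n_q}=\log\frac{\Im\omega}\eta+O(1/n),\qquad\sum_q\frac{\tau_q}{n_q^{3/2}}\lesssim n^{-1/2},\qquad\sum_q\epsilon_q^2\lesssim n^{-1}.\tag{5.1}$$

The derivatives $J_q=dz_q/d\omega$ satisfy

$$J_q=1-\hat g_0'(\omega)\sum_{j\le q}h_j^2,\qquad|1-J_q|\le1-\frac{\eta_q}{\Im\omega}<1,\qquad g_q'(z_q)=\frac{\hat g_0'(\omega)}{J_q}.\tag{5.2}$$

In particular $\omega'=1/J_r$ has positive real part. We introduce

$$F_q=h_qG_{q-1}(z_q),\qquad\zeta_q=y_q^\top F_qy_q-\mathrm{Tr}\,F_q,\qquad a_q=\mathrm{Tr}\,F_q-h_qg,$$

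together with $\xi_q=\zeta_q+a_q$, $Z=\sum_q\zeta_q$ and $Y_q(w)=\Im w\,|\hat g_q(w)-g_q(w)|$.

**Lemma 5.1.** Suppose that $n\ge1$ and $4\le s\le B\le\beta n$. Suppose also that $\|Y_{q-1}(w)\|_{2s}\le B$ whenever $1\le q\le r$ and $|w-z_q|\le\eta_q/2$. Then

$$\Big\|\sum_q\|F_q\|_F^2-\log\frac{\Im\omega}\eta\Big\|_s+\Big\|\sum_q\mathrm{Tr}\,F_q^2-\log\omega'\Big\|_s\lesssim_\beta\frac Bn,\tag{5.3}$$

$$\big\|\Im(\Lambda-Z)+\tfrac12\arg\omega'\big\|_s\lesssim_\beta\frac{s^{3/2}}{\sqrt n}+\frac{B^2}n.\tag{5.4}$$

*Proof.* We have $|z_q-z_{q-1}|=|h_q|\le1/\Im g\le\eta_q$. By Section 2.1, between these two points $g_{q-1}$ varies by $O(1/\eta_q)$ and $g_{q-1}'$ by $O(1/\eta_q^2)$. The hypothesis and Cauchy's formula then give, with errors in $L^{2s}$,

$$a_q=O(\epsilon_qB),\qquad\|F_q\|_F^2=\frac{\tau_q}{n_q}+O(\epsilon_q^2B),\qquad\mathrm{Tr}\,F_q^2=h_q^2g_{q-1}'(z_{q-1})+O(\epsilon_q^2B).$$

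By (5.2), $h_q^2g_{q-1}'(z_{q-1})=1-J_q/J_{q-1}$. Its modulus is at most $\tau_q/n_{q-1}\le1/2$, so it equals $\log J_{q-1}-\log J_q+O(\epsilon_q^2)$. Summation proves (5.3). Since $\|F_q\|_{\rm op}\le\epsilon_q$, (2.6) also gives $\|\zeta_q\|_{4s}\lesssim_\beta\sqrt{s\tau_q/n_q}$.

The rank-one determinant formula and the identity $W_{q-1}-z_{q-1}=(W_{q-1}-z_q)(I+F_q)$ give the telescoping sum

$$\Lambda=\sum_q\big[\log(1+\xi_q)-\mathrm{Tr}\log(I+F_q)+h_qg\big].$$

For every $v\ne-1$ we have $|\Im(\log(1+v)-v+v^2/2)|\lesssim|v|^2\wedge|v|^3$. Hence the imaginary part of the $q$-th term is

$$\Im\big[\zeta_q-\tfrac12\mathrm{Tr}\,F_q^2-d_q\big]+O\big(|\zeta_q|^3+|a_q|^2+\epsilon_q\|F_q\|_F^2\big),$$

where $d_q=\tfrac12\zeta_q^2-\mathrm{Tr}\,F_q^2+a_q\zeta_q$. By (5.1), the remainders sum to $O(s^{3/2}n^{-1/2}+B^2/n)$ in $L^s$.

The $d_q$ are martingale differences, with $\|d_q\|_s\lesssim_\beta(s+B\sqrt{s/n})\,\tau_q/n_q$. Their sum is therefore $O(s^{3/2}n^{-1/2}+sB/n)$ in $L^s$. Together with (5.3), this proves (5.4). □

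Let $M$ be a large universal constant and $K=M^{3/2}$. We prove by induction on $r$ that, for all models and all $s\ge4$,

$$n(z)\ge Ks\quad\Longrightarrow\quad\|Y_r(z)\|_s\le Ms .\tag{5.5}$$

For $r=0$ we have $Y_0=0$. In the two steps below, implicit constants do not depend on $M$.

*Step 1: $n(z)\ge1250Ks$.* By (2.1), $n\ge50Ks$ on the disc of radius $\eta/2$ around $z$. For any point of this disc, (2.1) also shows that the points $w$ in lemma 5.1 satisfy $\Im w\,\Im g_{q-1}(w)\ge2Ks$. The induction hypothesis allows $B=2Ms$ and $\beta=1$. From (5.4) and (2.5),

$$\eta\|(\Lambda-Z)'(z)\|_s\lesssim s+M^2s/K\lesssim\sqrt M\,s .$$

The $F_q$ are analytic in $z$, and Parseval's identity gives

$$\frac{\eta^2}4\sum_q\|F_q'(z)\|_F^2\le\frac1{2\pi}\int_0^{2\pi}\sum_q\|F_q(z+\tfrac\eta2e^{i\theta})\|_F^2\,d\theta-\sum_q\|F_q(z)\|_F^2 .$$

The right side is bounded in $L^s$, by (5.3) and Harnack's inequality for $\Im\omega$. Thus $\eta\|Z'\|_s\lesssim s$ by (2.7), and $\|Y_r(z)\|_s\lesssim\sqrt M\,s$.

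*Step 2: $Ks\le n(z)<1250Ks$.* Let $q_0$ be the last index with $n_{q_0}\ge1250Ks$, or $0$ if there is none. Write $Y_q=Y_q(z_q)$ and $e_q=\|Y_q\|_s$. Step 1 gives $e_{q_0}\lesssim\sqrt M\,s$. For $q\ge q_0$ we have $n_q\asymp n\asymp Ks$ and $\eta_q\asymp\eta$. Also $\sum_{q>q_0}\tau_q\lesssim n$.

If $w$ lies vertically above $z_q$, then (2.1) gives

$$Y_q\lesssim Y_q(w)+\Im w\,\Im g_q(w).\tag{5.6}$$

For $q<r$, choose $w$ with $\Im w\,\Im g_q(w)=n_q\vee2Ks$, so that $\|Y_q(w)\|_{2s}\le2Ms$. Distinguishing which term in (5.6) is larger, we obtain

$$\|Y_q\|_{2s}\lesssim n,\qquad\|Y_q^2\|_s\lesssim ne_q+M^2s^2 .\tag{5.7}$$

If no such $w$ exists, then $Y_q\le2N\le4Ks$ and (5.7) still holds.

For $q>q_0$ and $G=G_{q-1}(z_q)$, the resolvent identity gives

$$\hat g_q(z_q)-\hat g_{q-1}(z_{q-1})=-\frac{\tilde\zeta_q}{\eta_q}-h_q^2\,\mathrm{Tr}\big[G^3(I+F_q)^{-1}\big]+\xi_q\,\frac{h_q\,y_q^\top G^2y_q}{1+\xi_q},$$

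where $\tilde\zeta_q=\eta_qh_q(y_q^\top G^2y_q-\mathrm{Tr}\,G^2)$. Moving from $z_{q-1}$ to $z_q$ as in the lemma shows that $|a_q|\lesssim\epsilon_q(1+Y_{q-1})$. By (5.7), $\|F_q\|_F^2=O(\epsilon_q^2n)$ in $L^{2s}$. Hence $\zeta_q$ and $\tilde\zeta_q$ are $O(\epsilon_q\sqrt{sn})$ in $L^{2s}$.

We multiply the identity by $\eta$ and sum it. In $L^s$, the first terms contribute $O(s)$ by (2.7), and the second terms contribute $O(1)$.

For the third term put $Q=\eta_q|h_qy_q^\top G^2y_q|$ and $U=|a_q|+|\zeta_q|+|\tilde\zeta_q|$. We have $Q\le\epsilon_qn_q+U$. We also have $Q\le|1+\xi_q|$, since $\eta_q|y_q^\top G^2y_q|\le\Im\,y_q^\top Gy_q$. Therefore

$$\frac{|\xi_q|Q}{|1+\xi_q|}\le2|\xi_q|Q+2|\xi_q|^2\lesssim\epsilon_qnU+U^2 .$$

By (5.7), the $L^s$ norm of the right side is $\lesssim(\tau_q/n)(e_{q-1}+\sqrt K\,s+M^2s/K)$. Thus

$$e_q\lesssim M^{3/4}s+\sum_{q_0<j\le q}\frac{\tau_j}n\,e_{j-1}.$$

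Gronwall's lemma gives $e_r\lesssim M^{3/4}s$. For $M$ large enough, the two steps prove (5.5).

The first bound in (3.3) follows for all $z$ by moving up, as in (5.6), to a point with $n=Ks$. If there is no such point, we use $Y_r\le2N\le2Ks$.

Lemma 5.1 now applies whenever $n\ge1$, with $B=\beta=Cs$. Since $\mathbb EZ=0$, (5.4) gives the second bound in (3.3). For $n<1$, we apply (3.2) at $z$ and at the point above it with $n=1$; the case $N=1$ is trivial. Finally, $2\|\Im F_q\|_F^2=\|F_q\|_F^2-\Re\,\mathrm{Tr}\,F_q^2$. So (3.4) follows from (5.3), (5.4) and (2.7). □

## 5.2 Proof of theorem 1.2

Assume $\nu([0,x])\ge28$. Then $n(x+ix)\ge14$, so $\eta_*<x$. Lemma 2.1(iii) gives $\mathrm{Tr}\,\Theta_*\le14$. Fix $j$ and let $\theta_*$ be the $j$-th diagonal entry of $\Theta_*$. Lemma 2.1(ii), with $a=\eta_*/2$, gives

$$\sup_{\eta_*/2\le\eta\le x}\Theta_j+\int_{\eta_*/2}^x\Theta_j\sqrt\tau\,\Big(\frac1\ell+\frac1{\eta\sqrt n}\Big)d\eta\lesssim\theta_* .\tag{5.8}$$

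Apply (2.4) to $\hat\mu_j$ and $\mu_j$, along $\Gamma$ followed by the segment from $x+ix$ to $x$. Both measures have mass one, so

$$\pi\big|\big(\mathbb E\widehat\Pi(x)-\Pi(x)\big)_{jj}\big|\le|\mathbb EI(x,x)|+\int_\Gamma|\mathbb E\hat\chi-\chi|\,\frac{|dz|}{|z|}.$$

The integral is $O(\theta_*)$ by (4.1) and lemma 4.2. For $I(x,x)$ we use lemma 4.1 with $a=\eta_*$ and $b=x$. By (4.2),

$$\mathbb E\big(|\xi|^3/\epsilon+|\xi|^6/\epsilon^2\big)\lesssim\tau/\sqrt n .$$

With (5.8) and lemma 4.2, all three remainders have expectation $O(\theta_*)$.

The quadratic term is also covered by (5.8), since (4.1) and (4.2) give

$$\frac{|\chi|}{|z|}\,|\mathbb E\xi^2|\lesssim\Theta_j|h|\big(|g'|+\eta^{-2}\big)=\Theta_j\sqrt\tau\,\Big(\frac1\ell+\frac1{\eta n}\Big).$$

It remains to treat the linear term. Put $\vartheta=c\chi^2/z$, so that $|\vartheta|=\Theta_j$, and put $u=\mathbb E\,\Im\Lambda_\circ$. As $\partial_\eta u=-\Re\,\mathbb E\Delta_\circ$, this term is

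$$-\int_{\eta_*}^x\Re(\vartheta\,\mathbb E\Delta_\circ)\,d\eta=\int_{\eta_*}^x\Re\vartheta\ \partial_\eta u\,d\eta+\int_{\eta_*}^x\Im\vartheta\ \Im\,\mathbb E\Delta_\circ\,d\eta .$$

By (2.9),

$$|\vartheta'|\le\Theta_j\big(1/x+2\sqrt\tau/\ell\big),\qquad|\Im\vartheta|\le\Theta_j\big(\eta/x+2\sqrt\tau\big).$$

We integrate the first integral by parts and use $|u|\lesssim1$. In the second, we use $|\mathbb E\Delta_\circ|\lesssim1/\eta$ against $\eta/x$, and (4.3) against $\sqrt\tau$. Both integrals are $O(\theta_*)$ by (5.8). This proves (1.3), and hence

$$\|\mathbb E\widehat\Pi(x)-\Pi(x)\|_{\rm tr}\lesssim1 .\tag{5.9}$$

Now let $\nu([0,x])<28$. If $N\le28$, then (5.9) is trivial. Otherwise choose $\bar x>x$ with $\nu([0,\bar x])=28$. The matrices $\Pi(x)-\Pi(\bar x)$ and $\mathbb E\widehat\Pi(x)-\mathbb E\widehat\Pi(\bar x)$ are positive semidefinite. Their traces are at most $28$ and $N-\mathbb E\hat\kappa(\bar x)\lesssim1$, respectively.

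So (5.9) holds for all $x>0$, and for $x=0$ by passing to the limit. Writing $f=f(0)+\int1_{(x,\infty)}\,df(x)$ gives (1.2). □

## 5.3 Proof of proposition 4.3

For $t=x$, the result follows from (4.2), (4.3), (4.5) and (4.6). Let $t=\lambda$. By (4.5), we may replace $\Delta_\circ$ by $\hat g_\circ-g_*$. Relabel the coordinates so that $j=r$ and $W_\circ=W_{r-1}$.

*The stages.* Here $h_q$, $\tau_q$ and $z_q$ are evaluated at $x+i$, so $\tau_q=|h_q|^2=-\Im h_q\le1$. Define

$$R_q(u)=\sum_{q<m<r}\frac{c_m}{1+c_mu},\qquad H_l=H^{2^{1-l}},\qquad L_l=H_l^3,\qquad\delta_l=H_l^{-3/2}.$$

We use the stages $1\le l\le l_*$, where $l_*$ is the last index for which $H_l$ exceeds a large universal constant. The constant $D_0$ is chosen afterwards.

By (5.2), $\sum_q\tau_q=\Im\omega-1\ge D/2-1$, while $L_1=\sqrt D$. So there are indices $q_1<q_2<\cdots$ with

$$L_l\le-\Im R_{q_l}(g_*)\le L_l+1 .$$

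For $|u-g_*|\le1/2$, we have

$$\Big|\frac{c_m}{1+c_mu}\Big|\le2|h_m|,\qquad\sum_{q_l<m<r}\Big|\frac{c_m}{1+c_mu}-h_m\Big|\le3L_l|u-g_*| .\tag{5.10}$$

Let $\mathcal F_l=\sigma(y_1,\dots,y_{q_l})$, and let $x_l$ be the smallest conditional median of $\lambda$ given $\mathcal F_l$. Let $\mathcal G_l\in\mathcal F_l$ be the event that

$$|\hat g_{q_l}(w)-g_*|\le\delta_l\quad\text{whenever}\quad|w-x_l+R_{q_l}(g_*)|\le L_l/2 .$$

*The conditional model.* Work on $\mathcal G_l$, conditionally on $\mathcal F_l$. Section 3 applies with $A=W_{q_l}$. Denote the corresponding solutions of (3.1) by $\tilde g_q$, for $q_l\le q<r$. We claim that, for $w\in\mathbb C_+$,

$$|w-x_l+R_q(g_*)|\le L_l/4\quad\Longrightarrow\quad|\tilde g_q(w)-g_*|\le\delta_l .\tag{5.11}$$

Indeed, let $|u-g_*|\le\delta_l$. By (5.10), the point $w-R_{q_l}(u)+R_q(u)$ is within $L_l/3$ of $x_l-R_{q_l}(g_*)$. So the map $u\mapsto\hat g_{q_l}(w-R_{q_l}(u)+R_q(u))$ preserves the disc $|u-g_*|\le\delta_l$. It has a fixed point by Brouwer's theorem, and this point is $\tilde g_q(w)$ by uniqueness.

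Take $q=r-1$ and $|z-x_l|\le L_l/4$. The associated point $\tilde\omega(z)$ is within $L_l/3$ of the same centre. Cauchy's estimate gives $|\hat g_{q_l}'(\tilde\omega)|\le6\delta_l/L_l$. By (5.2) and (5.10),

$$\Im\tilde\omega\le2L_l,\qquad\tilde\omega'=1+O(\delta_l).\tag{5.12}$$

On the real interval $|t-x_l|\le L_l/8$, the conditional Marchenko–Pastur measure has density $\asymp1$, by (5.11). Let $\tilde\kappa$ be its counting function. By (3.2), (3.4) and (5.12), the counting function of $W_\circ$ differs from $\tilde\kappa(t)$ by $O_s(\sqrt{\log L_l})$ in $L^s$.

Since $x_l$ is a median of $\lambda$, this estimate at $t=x_l$ and $t=x_l-1$ gives $|\tilde\kappa(x_l)-k|\lesssim\sqrt{\log L_l}$. At $t=x_l\pm H_l^{1/4}$, it then gives, for every $s$,

$$\mathbb P\big(|\lambda-x_l|>H_l^{1/4}\,\big|\,\mathcal F_l\big)\lesssim_sH_l^{-s}\quad\text{on }\mathcal G_l .\tag{5.13}$$

Finally let $H_l^{1/2}\le\eta\le H_l$, so that $\delta_l\le\eta^{-3/2}$. From (3.3), (2.5), (5.11) and (5.12), conditionally on $\mathcal F_l$ and on $\mathcal G_l$,

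$$\Big\|\sup_{|w-x_l-i\eta|\le\eta/2}|\hat g_\circ(w)-g_*|\Big\|_s\lesssim_s\eta^{-1},\qquad\big|\mathbb E[\hat g_\circ(x_l+i\eta)\mid\mathcal F_l]-g_*\big|\lesssim\eta^{-3/2}.\tag{5.14}$$

*From one stage to the next.* By the definition of a median, the event $|x_{l+1}-x_l|>H_l^{1/4}$ has conditional probability at most twice that in (5.13). Outside this event, the disc defining $\mathcal G_{l+1}$ lies in the disc

$$|w-x_l+R_{q_{l+1}}(g_*)|\le\tfrac23L_{l+1}.$$

On the latter, $|\tilde g_{q_{l+1}}-g_*|\le\delta_l\le\delta_{l+1}/2$ by (5.11). By (3.3) and Cauchy's formula, the supremum of $|\hat g_{q_{l+1}}-\tilde g_{q_{l+1}}|$ over it is $O_s(1/L_{l+1})$ in $L^s$. As $\delta_{l+1}=L_{l+1}^{-1/2}$, we get $\mathbb P(\mathcal G_l\setminus\mathcal G_{l+1})\lesssim_sH_l^{-s}$ for every $s$.

The same argument starts the induction, without conditioning and with $x_0=x$. There (4.6) replaces (5.13). To replace (5.11), note that $g_{q_1}(z_{q_1})=g_*$ and $|z_{q_1}-x+R_{q_1}(g_*)|\le2$. Moreover

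$$\Big|\frac1{g_{q_1}'(z_{q_1})}\Big|=\Big|\frac1{g'(x+i)}+\sum_{m>q_1}h_m^2\Big|\ge D/2 .$$

Lemma 2.1(i), applied to the model $W_{q_1}$, gives $|g_{q_1}-g_*|\lesssim L_1/D=\delta_1^2$ on the required disc. Summing over the stages, we obtain $\mathbb P(\mathcal G_l^c)\lesssim_sH_l^{-s}$.

*Conclusion.* Put $\mathcal E_0=\Omega_\circ$ and

$$\mathcal E_l=\mathcal G_l\cap\{|\lambda-x_l|\le H_l^{1/4}\}\cap\{|\hat g_\circ(x_l+iH_l)-g_*|\le1\}.$$

Then $\mathbb P(\mathcal E_l^c)\lesssim_sH_l^{-s}$ for every $s$. Fix $\eta$, and let $l\le l_*$ be the last index with $\eta\le H_l$. Let $V$ be the value of $|\hat g_\circ-g_*|+\eta|\hat g_\circ'|$ at $\lambda+i\eta$.

By (2.1), $V\lesssim H_m$ on $\mathcal E_m$ for $0\le m\le l$. We split according to the first event that fails, and use $H_{m-1}=H_m^2$:

$$\mathbb E\big[1_{\Omega_\circ\setminus\mathcal E_l}V^s\big]\lesssim_s\sum_{1\le m\le l}H_m^{2s}\,\mathbb P(\mathcal E_m^c)\lesssim_sH_l^{-2s}.$$

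If $l=l_*$, then $H_l\lesssim1$ and both assertions follow. Otherwise $\eta\ge H_l^{1/2}$, so $|\lambda-x_l|\le\sqrt\eta\le\eta/4$ on $\mathcal E_l$. The first part of (5.14) and Cauchy's formula give

$$\|1_{\mathcal E_l}V\|_s\lesssim_s\eta^{-1},\qquad\mathbb E\big[1_{\mathcal E_l}|\hat g_\circ(\lambda+i\eta)-\hat g_\circ(x_l+i\eta)|\big]\lesssim\eta^{-3/2}.$$

This proves the first assertion. The event $\mathcal G_l\setminus(\Omega_\circ\cap\mathcal E_l)$ has probability $O(H_l^{-4})$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[1_{\Omega_\circ}(\hat g_\circ(\lambda+i\eta)-g_*)\big]=\mathbb E\big[1_{\mathcal G_l}(\hat g_\circ(x_l+i\eta)-g_*)\big]+O(\eta^{-3/2}).$$

The second part of (5.14) now gives the second assertion. □

## 5.4 Proof of theorem 1.1

For $k=r\wedge N$, the theorem is (5.9) with $x=0$. Otherwise we use the notation of Section 4.2. By (5.9), it suffices to bound $\mathbb ET$ in trace norm, where $T=\widehat\Pi_k-\widehat\Pi(x)$.

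Up to sign, $T$ is a projector of rank $|\hat\kappa(x)-k|$. So (4.4) settles the case $D\le D_0$. For $D>D_0$, (4.4) and (4.6) give

$$\sum_j\mathbb E\big[1_{\Omega^c}|T_{jj}|\big]=\mathbb E\big[1_{\Omega^c}|\hat\kappa(x)-k|\big]\lesssim1 .$$

Put $\theta=\Theta_j(x+i)$. By lemma 2.1(iii), these numbers sum to at most $7$. Since $\Omega\subset\Omega_\circ$ for every $j$, it remains to prove

$$\big|\mathbb E[1_{\Omega_\circ}T_{jj}]\big|\lesssim\theta .\tag{5.15}$$

On $\Omega_\circ$, interlacing is almost surely strict: $\lambda_{k+1}<\lambda<\lambda_k$. Hence $\widehat\Pi_k=\widehat\Pi(\lambda)$, and the threshold $\lambda$ is independent of $y$. We apply (2.4) on three sides of a rectangle of height $H$:

$$\pi T_{jj}=-\pi\int_x^\lambda d\mu_j+I(x,H)-I(\lambda,H)+\Im\int_{x+iH}^{\lambda+iH}\frac{\hat\chi-\chi}z\,dz .\tag{5.16}$$

On this contour, $\Theta_j\asymp\theta$, $n\asymp\eta$ and $\sqrt\tau\asymp|h|\lesssim1$. All expectations below are restricted to $\Omega_\circ$.

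*The horizontal side.* Let $z=t+iH$ with $|t-x|\le\sqrt H$. On $\Omega_\circ$, the matrix $H\,\Im G_\circ(z)$ lies between $0$ and $I$ and has trace $\gtrsim H$. Since $|\hat\chi|\le(c\,\Im\,y^\top G_\circ y)^{-1}$, (2.8) gives $\|1_{\Omega_\circ}\hat\chi\|_2\lesssim1/c$. With (4.2),

$$\mathbb E\big(|\hat\chi||\xi|^2\big)\lesssim\frac{|h|^2}{cH}\asymp\frac{\theta x}H .\tag{5.17}$$

Also $|\chi\,\mathbb E_y\xi/z|=\Theta_j|\Delta_\circ|$ has mean $O(\theta/H)$. By (4.1), the last term of (5.16) has expectation $O(\theta)$.

*The vertical sides.* Let $t=x$ or $t=\lambda$. Proposition 4.3 and (2.6) give $\|1_{\Omega_\circ}\xi\|_s\lesssim_s|h|\eta^{-1/2}$ for $1/2\le\eta\le H$. In particular (5.17) also holds at $\lambda+iH$. So the remainders in lemma 4.1, with $a=1$ and $b=H$, have expectation $O(\theta)$.

By (4.1) and proposition 4.3, the quadratic term is bounded by

$$C\theta\int_1^H\mathbb E\big(|\hat g_\circ'|+|\Delta_\circ|^2\big)\,d\eta\lesssim\theta .$$

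In the linear term we freeze $c\chi^2/z$ at $x+i$, with a relative error $O(H/D)$. By proposition 4.3, this term is bounded by

$$C\theta\int_1^H\Big(\eta^{-3/2}+\frac H{D\eta}\Big)d\eta\lesssim\theta .$$

*The displacement of the threshold.* By (4.5) and the formula $\mu_j(dt)=\Theta_j(t)\nu(dt)$,

$$\pi\int_x^\lambda d\mu_j=\theta\,(\lambda-x+O(1)),\qquad\pi(k-\kappa(\lambda))=\lambda-x+O(1).$$

The matrix $W_\circ$ has $k-1$ eigenvalues above $\lambda$. Applying (2.3) to its spectrum and to $\nu$, we get

$$\lambda-x=\Im\Lambda_\circ(\lambda+i)+O\big(1+|\Delta_\circ(\lambda+i)|\big).$$

We integrate $\Lambda_\circ'=-\Delta_\circ$ from $\lambda+i$ to $\lambda+iH$, then to $x+iH$, then down to $x+i$. Proposition 4.3 controls the vertical parts and (4.2) the horizontal one. This yields

$$\mathbb E[1_{\Omega_\circ}(\lambda-x)]=\mathbb E[1_{\Omega_\circ}\Im\Lambda_\circ(x+i)]+O(1).$$

The variable $\Im\Lambda_\circ(x+i)$ has bounded mean by (4.3), and its $L^2$ norm is $O(\sqrt{\log D})$ by (3.4). In view of (4.6), the right side is $O(1)$.

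All terms of (5.16) thus have expectation $O(\theta)$, which proves (5.15). □

## 5.5 Proof of corollary 1.3

The first estimate follows from theorem 1.1 and $\|\widehat\Pi_k-Q\|_F^2=2\,\mathrm{Tr}((I-Q)\widehat\Pi_k)$. By (A.1) below,

$$\mathrm{Tr}(P\Theta(z))=\frac{|\omega|^2}{|z|}\Big(1-\frac\eta{\Im\omega}\Big).$$

This is at most $|\omega|^2/|z|$, with equality at real points where $\nu$ has positive density. Theorem 1.1 then gives the second estimate.

For the third, $g(-x)\ge\nu([0,x])/(2x)\ge N/(4x)$, so $|\omega(-x)|\le4x$. By lemma 2.1(ii), $\mathrm{Tr}(P\Theta_*)\lesssim x$, and (1.3) applies. □

# A Appendix

## A.1 Proof of (2.7) and (2.8)

We may take the $S_q$ real, and normalise $V=\sum\|S_q\|_F^2$ so that $\|V\|_s=1$. For $|\theta|\|S\|_{\rm op}\le1/4$ we have $\mathbb Ee^{\theta\zeta}\le\exp(2\theta^2\|S\|_F^2)$. Let $\Sigma$ be the sum in (2.7). Stopping before the partial sums of $V$ exceed $v^2$, and taking $\theta=\pm1/(4v)$, gives

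$$\mathbb P(|\Sigma|>tv,\ V\le v^2)\le3e^{-t/4}.$$

With $v=u^{3/4}$ and $t=8su^{1/4}$, we get $\mathbb P(|\Sigma|>8su)\le4u^{-4s/3}$ for $u\ge1$. This proves (2.7).

For (2.8), concavity of the logarithm gives $\mathbb Ee^{-u\,y^\top Sy}\le(1+2u)^{-\mathrm{Tr}S/2}$. Multiplying by $u$ and integrating yields the bound $[(\mathrm{Tr}\,S-2)(\mathrm{Tr}\,S-4)]^{-1}$. □

## A.2 Proof of lemma 2.1

Equation (1.1) reads $z=\Phi(\omega)$, where $\Phi(\omega)=\omega+N^{-1}\sum_jp_j\omega/(\omega-p_j)$. Put

$$v=\Im\omega,\qquad w_j=\frac{p_j^2}{N|\omega-p_j|^2},\qquad\phi_j=\arg(\omega-p_j).$$

Taking imaginary parts gives

$$\sum_jw_j=1-\eta/v<1 .\tag{A.1}$$

We have $\Phi'=1-\sum w_je^{-2i\phi_j}$ and $v\Phi''=2\sum w_j\sin\phi_j\,e^{-3i\phi_j}$. Thus $\Re\Phi'>2\sum w_j\sin^2\phi_j$. As $|e^{-3i\phi}-\cos\phi|\le3\sin\phi$ on $[0,\pi]$,

$$|v\Phi''-\Im\Phi'|\le3\,\Re\Phi' .\tag{A.2}$$

(i) It follows that $v|\Phi''|\le4|\Phi'|$. Since $\ell=v|\Phi'|$ and $\omega'=1/\Phi'$, both assertions follow.

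(ii) Parametrise the curve $\eta\mapsto\omega(x+i\eta)$ by arc length $\sigma$, and let $\alpha=\arg\Phi'\in(-\pi/2,\pi/2)$. Then $d\omega/d\sigma=ie^{-i\alpha}$, $dv/d\sigma=\cos\alpha>0$ and $d\sigma/v=d\eta/\ell$. Moreover

$$v\,\frac{d\alpha}{d\sigma}=\Re\Big(\frac{v\Phi''}{|\Phi'|}\,e^{-2i\alpha}\Big).$$

By (A.2), this differs from $-\sin\alpha$ by at most $5\cos\alpha$. Hence $v\,d(\cos\alpha)/d\sigma\ge1-6\cos\alpha$, that is,

$$\frac{d\eta}\ell\le d(\cos\alpha)+6\,\frac{dv}v .$$

So $\int d\eta/\ell\le6$ over any part of the curve on which $v$ at most doubles. It follows that $|\omega-\omega_a|\le12v$, where $\omega_a=\omega(x+ia)$. With $\mathsf a=|\omega_a|$ and $\mathsf b=|\omega_a-p_j|$, we deduce

$$|\omega|\asymp\mathsf a+v,\qquad|\omega-p_j|\asymp\mathsf b+v,\qquad|\chi_j|\asymp\frac{\mathsf a+v}{\mathsf b+v}.$$

The last ratio is monotone in $v$. Therefore $|\chi_j|\lesssim\bar\chi:=|\chi_j(x+ia)|+|\chi_j(x+ix)|$.

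We have $\sqrt{\tau_j}=p_jv/(|\omega||\omega-p_j|)$ and $p_j\le\mathsf a+\mathsf b$. Summing over dyadic values of $v$ up to $v_1=\Im\omega(x+ix)$,

$$\int_a^x|\chi_j|\sqrt{\tau_j}\,\frac{d\eta}\ell\lesssim\sum_v\frac{(\mathsf a+\mathsf b)v}{(\mathsf b+v)^2}\lesssim\frac{\mathsf a+\mathsf b}{\mathsf b}\cdot\frac{v_1}{\mathsf b+v_1}\lesssim\bar\chi .$$

Since $|z|\asymp x$, this bounds the supremum and the $1/\ell$ part of the integral by $Cc_j\bar\chi^2/x$. For the other part we use $1/\eta\le\partial_\eta\log n+1/\ell$, together with $\int_{1/4}^\infty n^{-3/2}dn<\infty$.

It remains to pass from $x+ix$ to $-x$. For $z\in\Gamma$ and $t\ge0$, the numbers $1$ and $(t-z)^{-1}$ lie in a sector of opening $3\pi/4$, and $|t-z|\asymp t+x$. Thus

$$|g(z)|\asymp g(-x),\qquad|\chi_j(z)|\asymp\chi_j(-x),\qquad|\hat\chi(z)|\asymp\hat\chi(-x)\qquad(z\in\Gamma).\tag{A.3}$$

This completes (ii), including the bound $\mathsf a\lesssim|\omega(x+ix)|\asymp|\omega(-x)|$.

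(iii) Let $S=N^{-1}\sum_jp_j|\omega-p_j|^{-2}$, so that $\mathrm{Tr}\,\Theta=S|\omega|^2/|z|$. By (A.1),

$$z/\omega=\eta/v+S\bar\omega .\tag{A.4}$$

We first check that $\Phi(-t)=t(N^{-1}\sum_jp_j/(p_j+t)-1)$ is at most $x$ for all $t>0$. This is clear if $r\le N$. If $r>N$, then $\nu$ has positive density at some $x_0\in(0,x]$. At this point $\sum w_j=1$ and $S|\omega|^2=x_0$. The claim follows by summing

$$t\Big(\frac p{p+t}-\frac{p^2}{|\omega-p|^2}\Big)\le\frac{p|\omega|^2}{|\omega-p|^2},$$

an inequality equivalent to $|\omega+t|^2\ge0$.

Now let $z\in\mathbb C_+$ with $|z|\ge x$. If $\Re\omega\ge0$, then (A.4) gives $S|\omega|^2\le\Re z$. If $\omega=-u+iv$ with $u>0$, then (A.4) gives $Sv^2\le|z|$. Moreover

$$\frac{\Phi(-u/2)}{u/2}+\Re\frac z\omega=\frac1N\sum_jp_j\Big(\frac1{p_j+u/2}-\frac{p_j+u}{|\omega-p_j|^2}\Big)\ge\frac{Su}2 .$$

Hence $Su^2\le4x+2|z|$, and $S|\omega|^2\le7|z|$. The negative axis follows by continuity. □

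## A.3 Proof of lemma 4.1

The functions $1-\chi$ and $1-\hat\chi$ are Stieltjes transforms of positive measures. In the integral defining $I(t,\eta)$, we replace each of them by its value at $t+i\eta$. The error is bounded by (2.1), (2.2) and $(t+iu)^{-1}=t^{-1}+O(u/t^2)$. This gives

$$|I(t,\eta)|\lesssim\frac\eta t\big(|\hat\chi-\chi|+|\Im\chi|\big)(t+i\eta),\qquad\eta\le t .\tag{A.5}$$

Let $\hat\eta$ be the largest $\eta\in[a,b]$ with $|\hat\chi|\ge8|\chi|$, and set $\hat\eta=a$ if there is none. We have

$$\hat\chi-\chi=\chi(\xi^2-\xi)-\hat\chi\xi^3,\qquad\frac{\eta|\chi|}{|z|}=\frac{\Theta_j}\epsilon .$$

So the interval $(\hat\eta,b]$ contributes at most the $|\xi|^3$ term of the lemma. If there is no such $\eta$, then $|\hat\chi-\chi|\le8|\chi\xi|$ at $\eta=a$. In that case (A.5) bounds $I(t,a)$ by the first term of the lemma, and the proof is complete.

Otherwise, note that the logarithmic derivatives of $\chi$ and $\hat\chi$ are at most $1/\eta$. Hence $|\hat\chi|\ge2|\chi|$ on $[\hat\eta/2,\hat\eta]$, and $|\xi|\ge1/2$ there. Put $\mathsf w(\eta)=\Theta_j/\epsilon^2=\eta^2/(c|z|)$. Then

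$$\mathsf w(\hat\eta)\lesssim\mathcal J:=\int_{a/2}^b\mathsf w\,|\xi|^6\,\frac{d\eta}\eta .$$

Since $\epsilon\le2$ on $[a,b]$,

$$\int_a^{\hat\eta}\frac{|\chi|}{|z|}\big(|\xi|+|\xi|^2\big)d\eta\lesssim\int_a^{\hat\eta}\mathsf w\,(1+|\xi|^6)\frac{d\eta}\eta\lesssim\mathcal J .$$

If $\hat\eta<b$, then $|\hat\chi|=8|\chi|$ at $\hat\eta$, and (A.5) gives $|I(t,\hat\eta)|\lesssim\mathsf w(\hat\eta)\lesssim\mathcal J$. If $\hat\eta=b$, then (A.5) and $|\xi|\ge1/2$ give the second term of the lemma. □

## A.4 Proof of lemma 4.2

The function $\Delta_\circ$ is analytic off $[0,\infty)$. Apply Cauchy's formula to $\Delta_\circ(w)((w+\sqrt2x)^2-x^2)$ on the circle $|w+\sqrt2x|=x$, where the second factor has modulus $2x|\Im w|$. With (4.2), this gives $\|\Delta_\circ\|_s\lesssim_s1/x$ on $\Gamma\cup\{-x\}$. The same holds for $\Delta$.

From now on $g=g(-x)$, so that $xg\ge14$. By (2.6) and (A.3), on $\Gamma$ we have

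$$|\mathbb E\xi|\lesssim|h|/x,\qquad\|\xi\|_4^2\lesssim|h|^2g/x\lesssim|h|/x,\qquad|\chi h|/x\asymp\Theta_j(-x).$$

It therefore suffices to prove $\|\hat\chi(-x)\|_2\lesssim\chi(-x)$.

Let $G=(W+x)^{-1}$ and $\gamma=v^\top Gv$, where $v$ is an independent standard Gaussian vector. At $-x$ we have $\hat\chi/\chi\le1+g/(y^\top G_\circ y)$ and $G_\circ\ge G$. So it is enough to show

$$\mathbb E\gamma^{-2}\lesssim g^{-2}.\tag{A.6}$$

This expectation is finite, because $\gamma\ge|v|^2/(\|W\|_{\rm op}+x)$ and $N\ge28$.

Put $t=\mathrm{Tr}\,G$ and $T_m=c_my_m^\top Gy_m$, so that $\sum_mT_m=N-xt$. The vector field $y_m\mapsto Gy_m$ has divergence

$$t(1-T_m)-c_my_m^\top G^2y_m\le t(1-T_m).$$

We integrate by parts in $y_m$ against $\psi_m=\gamma^{-2}c_m/(1+c_mt)$. After rearrangement,

$$\mathbb E[\gamma^{-2}T_m]\le\mathbb E\Big[\gamma^{-2}\frac{c_mt}{1+c_mt}\Big]+\mathbb E|\nabla\psi_m\cdot Gy_m| .$$

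Differentiating $\gamma$ and $t$, and using $c_m/(1+c_mt)\le1/t$, gives

$$|\nabla\psi_m\cdot Gy_m|\le\frac{c_m}{\gamma^2t}\Big(\frac4\gamma|v^\top Gy_m|\,|v^\top G^2y_m|+\frac2t\,y_m^\top G^3y_m\Big).$$

By the Cauchy–Schwarz inequality, $WG\le I$ and $\|G\|_{\rm op}\le t$, the right sides sum to at most $6\gamma^{-2}$. Thus

$$\mathbb E\big[\gamma^{-2}(F(t)-6)\big]\le0\qquad\text{with}\qquad F(t)=N-xt-\sum_m\frac{c_mt}{1+c_mt}.$$

The function $F$ is convex and vanishes at $g$. By lemma 2.1(iii), $|F'(g)|=x(1+\mathrm{Tr}\,\Theta(-x))\le8x$. For $t\le g/2$ we have $F(t)\ge xg/2\ge7$. Consequently

$$\mathbb E\gamma^{-2}\le\mathbb E\big[\gamma^{-2}1_{t>g/2}\,(7+8x|t-g|)\big].$$

On $\{t>g/2\}$, (2.8) with $S=xG$ gives $\mathbb E[\gamma^{-2}\mid W]\lesssim g^{-2}$. Since $x\,\mathbb E|t-g|\lesssim1$, this proves (A.6). □
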